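# KRUSKAL-TYPE UNIQUENESS OF THE CANONICAL POLYADIC DECOMPOSITION WITH MISSING FIBERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kruskal's theorem guarantees the uniqueness of an $R$-term Canonical Polyadic Decomposition (CPD), provided that the whole tensor is observed. We ask how many mode-3 fibers of an $I\times J\times K$ tensor may be missing, in arbitrary positions, before this guarantee is lost. We assume that the first two factor matrices have no zero minor and that the third has k-rank at least $k\ge2$. For $I,J\le R$, the third factor matrix is guaranteed to be unique if and only if $I+J+k\ge 2R+2+\nu$, where $\nu$ is the term rank of the set of missing positions. For $I,J\ge 2R$ and $k\ge R/2$, the fraction of fibers that may be missing from each horizontal and lateral slice, with the overall CPD guaranteed to be unique, has the exact order $\min\{1,\,R\ln(I/R)\ln(J/R)/(R-k+1)^2\}$. The sufficient condition covers patterns in which no fully observed subtensor satisfies Kruskal's inequality.

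**Key words.** tensors, polyadic decomposition, Kruskal's theorem, fiber sampling, missing data.

**AMS subject classifications.** 15A69, 15A83, 05D40

## 1. Introduction

Incomplete tensors in spectroscopy and array processing often lack entire fibers. Sørensen and De Lathauwer [15] gave deterministic uniqueness conditions for the Canonical Polyadic Decomposition (CPD) of such tensors by coupling the fully observed $2\times2\times K$ subtensors. Their conditions are stated for a third factor matrix $\mathbf C$ of full column rank, and they have to be checked for each pattern and each pair of factor matrices $\mathbf A,\mathbf B$. For complete tensors, Kruskal's theorem [9] requires only one inequality and allows $\mathbf C$ to be rank deficient. This suggests a question that does not seem to have been studied: *how many fibers can be removed, in the worst possible positions, before Kruskal's guarantee fails?*

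Some assumption on the rows of $\mathbf A$ and $\mathbf B$ is needed. The diagonal tensor $\sum_r\mathbf e_r\circ\mathbf e_r\circ\mathbf e_r$ has maximal k-ranks, yet if the fiber $(1,2)$ is missing, its first term can be replaced by $\mathbf e_1\circ(\mathbf e_1+\mathbf e_2)\circ\mathbf e_1$. We therefore assume that no minor of $\mathbf A\in\mathbb C^{I\times R}$ or $\mathbf B\in\mathbb C^{J\times R}$ vanishes, so that their k-ranks remain maximal when rows are deleted. Cauchy matrices and Vandermonde matrices with distinct positive nodes have this property. Of $\mathbf C$ we assume only that its k-rank is at least $k\ge2$. We require uniqueness for *all* such factor matrices.

Known results on incomplete tensors mostly concern generic factor matrices [2, 6, 8]. The generalizations [5, 12] of Kruskal's theorem, its algorithmic version [14] and Derksen's proof of its sharpness [4] concern complete tensors. One can always apply Kruskal's theorem to a fully observed subtensor, and we use this as the point of comparison.

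Our first result is that, for the uniqueness of $\mathbf C$, nothing better is possible when each horizontal slice contains at most $R$ observed fibers. For $I,J\le R$ the exact condition is
$$I+J+k\ge 2R+2+\nu,$$
where $\nu$ is the largest number of missing fibers of which no two lie in the same slice.

Our second and main result is that larger tensors tolerate much more than their complete subtensors suggest. For $I,J\ge2R$ and $k\ge R/2$, the fraction of fibers that may be missing from each slice without loss of CPD uniqueness is, up to absolute constants,
$$\min\left\{1,\ \frac{R\,\ln(I/R)\,\ln(J/R)}{(R-k+1)^2}\right\}.$$
Thus for $I=J=2R$ a constant fraction may be missing as long as $R-k=O(\sqrt R)$, whereas a subtensor satisfying Kruskal's inequality need not exist once $R-k\gg\ln R$.

The problem is related to finding zero blocks in sparse low-rank matrices [7, 10, 13]. Lovett [10] conjectured that a real $n\times n$ matrix of rank $r$ with a fraction $\varepsilon$ of nonzero entries has a zero block of side $ne^{-O(\sqrt{\varepsilon r})}$. Applied to a frontal slice of the difference of two decompositions, this bound would give an $R\times R$ zero block only for $\varepsilon=O(\ln^2(n/R)/R)$. We treat all frontal slices together and look for a block in which the difference fibers span a small subspace.

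Section 2 fixes the setting and recalls two known theorems. Section 3 gives the necessary conditions, the sufficient conditions and some illustrations. Section 4 concludes.

**Notation.** Vectors, matrices and tensors are written as $\mathbf a$, $\mathbf A$ and $\mathcal A$, and $[n]=\{1,\dots,n\}$. The $r$th column of $\mathbf A$ is $\mathbf a_r$, and $\mathbf A_P$ consists of the rows indexed by $P$. The diagonal matrix formed from row $i$ of $\mathbf A$ is $D_i(\mathbf A)$. The k-rank $k_{\mathbf A}$ is the largest $m$ such that any $m$ columns of $\mathbf A$ are linearly independent. The symbols $\circ$ and $*$ stand for the outer and the entrywise product.

## 2. Algebraic prerequisites

### 2.1. CPD and Kruskal's theorem

Matrices $\mathbf A\in\mathbb C^{I\times R}$, $\mathbf B\in\mathbb C^{J\times R}$ and $\mathbf C\in\mathbb C^{K\times R}$ define the tensor $\mathcal X=\sum_{r=1}^R\mathbf a_r\circ\mathbf b_r\circ\mathbf c_r$. Its fibers are
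$$\mathbf x_{ij\bullet}=\sum_{r=1}^R a_{ir}b_{jr}\mathbf c_r\in\mathbb C^K .$$

**Theorem 2.1** (Kruskal [9]). *If $k_{\mathbf A}+k_{\mathbf B}+k_{\mathbf C}\ge2R+2$, then $\mathcal X$ has rank $R$, and its $R$ rank-1 terms are unique up to their order.*

### 2.2. Missing fibers

Throughout the paper,
$$2\le k\le R,\qquad s=R-k+1,\qquad L_I=\ln(I/R),\qquad L_J=\ln(J/R).$$
A *pattern* is the set $\Omega\subseteq[I]\times[J]$ of positions of the observed fibers. Its rows and columns correspond to the horizontal and lateral slices of $\mathcal X$. A $p\times q$ *grid* is a set $P\times Q\subseteq\Omega$ with $|P|=p$ and $|Q|=q$. We call $\Omega$ *$\varepsilon$-incomplete* if it misses at most $\varepsilon J$ positions in each row and at most $\varepsilon I$ positions in each column.

A triple $(\mathbf A,\mathbf B,\mathbf C)$ is *admissible* if all square submatrices of $\mathbf A$ and $\mathbf B$ are nonsingular and $k_{\mathbf C}\ge k$. The fiber length $K\ge k$ is arbitrary. A *competitor* is any triple $(\widehat{\mathbf A},\widehat{\mathbf B},\widehat{\mathbf C})$ of the same dimensions that yields the same fibers on $\Omega$. It need not be admissible. It may have zero columns, so decompositions with fewer terms are included.

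We say that $\Omega$ *determines $\mathbf C$* if, for every admissible triple and every competitor, $\widehat{\mathbf C}$ equals $\mathbf C$ up to a permutation and nonzero scaling of the columns. We say that $\Omega$ *determines the CPD* if the two triples always have the same rank-1 terms. Both are properties of $\Omega$, $R$ and $k$ only.

### 2.3. Polynomials with prescribed roots

We use the following form of the GM-MDS theorem from coding theory.

**Theorem 2.2** (Lovett [11, Theorem 1.7]; see also Yildiz and Hassibi [16]). *Let $S_1,\dots,S_m$ be sets of size $N-1$ such that $|P|+|\bigcap_{i\in P}S_i|\le N$ for every nonempty $P\subseteq[m]$. If the real numbers $\alpha_x$ are algebraically independent, then the $m$ polynomials $\prod_{x\in S_i}(t-\alpha_x)$ are linearly independent.*

In [11] the $\alpha_x$ are indeterminates over a finite field. The version above follows because a minor of the coefficient matrix that is nonzero modulo a prime is a nonzero integer polynomial.

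## 3. Fiber sampled Kruskal conditions

### 3.1. Necessary conditions

Both necessary conditions come from one construction. Like Derksen's examples for complete tensors [4], it evaluates functions of one variable at suitable points.

**Lemma 3.1.** *Let $f_1,\dots,f_I$ and $g_1,\dots,g_J$ be two families of real rational functions, in each of which any $R$ or fewer members are linearly independent. Suppose that $f_ig_j$ is a polynomial of degree at most $R+s-2$ for every $(i,j)\in\Omega$. Then $\Omega$ does not determine $\mathbf C$. The two decompositions that show this can be chosen admissible and entrywise positive.*

*Proof.* After sign changes, all $f_i$ and $g_j$ are positive on an interval $(t_0,\infty)$ with $t_0>0$. For $m$ linearly independent rational functions, the determinant of their values at $m$ variable points is a nonzero rational function. Hence we can choose $t_0<\lambda_1<\dots<\lambda_{2R}$ so that all minors of order at most $R$ of $[f_i(\lambda_r)]$ and $[g_j(\lambda_r)]$ are nonzero.

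The weight $\mu_r=\prod_{q\ne r}(\lambda_r-\lambda_q)^{-1}$ has sign $(-1)^r$. By Lagrange interpolation, $\sum_r\mu_rp(\lambda_r)=0$ for every polynomial $p$ of degree at most $2R-2$. Since $(R+s-2)+(k-1)=2R-2$, we obtain
$$\sum_{r=1}^{2R}(-1)^rf_i(\lambda_r)\,g_j(\lambda_r)\,|\mu_r|\,[1,\lambda_r,\dots,\lambda_r^{k-1}]^T=\mathbf 0,\qquad(i,j)\in\Omega .$$
The terms with even $r$ and those with odd $r$ give two positive admissible triples that agree on $\Omega$. As $k\ge2$, no two of the $2R$ Vandermonde vectors are proportional. ∎

**Proposition 3.2.** *If $\Omega$ determines $\mathbf C$, then it contains a $p\times q$ grid with $1\le p\le R$ and $p+q+k\ge2R+2$.*

*Proof.* Suppose that there is no such grid. Put $N=R+s=2R-k+1$ and $\Omega_i=\{j:(i,j)\in\Omega\}$. Then
$$|P|+\Big|\bigcap_{i\in P}\Omega_i\Big|\le N\qquad\text{whenever }1\le|P|\le R.$$
Enlarge each $\Omega_i$ to a set $S_i$ of size $N-1$, using different new elements for different $i$. The inequalities remain valid. Take $f_i=\prod_{x\in S_i}(t-\alpha_x)$ and $g_j=1/(t-\alpha_j)$ with algebraically independent $\alpha_x$.

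By Theorem 2.2, any $R$ or fewer of the $f_i$ are independent. The $g_j$ are independent because their poles differ. For $(i,j)\in\Omega$, the product $f_ig_j$ is a polynomial of degree $N-2$. Lemma 3.1 gives a contradiction. ∎

For large $I$ and $J$ we obtain a stronger obstruction by giving every function a small random set of poles. Families of small, mostly disjoint sets also provide the extremal examples in the zero block problem [7, 13].

**Proposition 3.3.** *Let $I,J\ge2R$ and $\varepsilon=4000\,RL_IL_J/s^2$. There is an $\varepsilon$-incomplete pattern that does not determine $\mathbf C$.*

*Proof.* Put $N=R+s$ and
$$w_1=2+\lceil (N/s)(L_I+5)\rceil,\qquad w_2=2+\lceil (N/s)(L_J+5)\rceil .$$
Since $s\le R$ and $L_I,L_J\ge\ln2$, we have $w_1\le21RL_I/s$ and $w_2\le21RL_J/s$. Form each of the sets $S_1,\dots,S_{2I}$ from $w_1$ uniform draws from $[N]$, and each of $T_1,\dots,T_{2J}$ from $w_2$ draws. All draws are independent.

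For $m\le R$ we have $m/N\le e^{-s/N}$. The probability that some $m\le R$ of the sets $S_i$ have a union of size less than $m$ is therefore at most
$$\sum_{m=1}^R\binom{2I}{m}\binom Nm\Big(\frac mN\Big)^{mw_1}\le\sum_{m=1}^R\Big[2e^2\,\frac IN\Big(\frac mN\Big)^{w_1-2}\Big]^m\le\sum_{m\ge1}(2e^{-3})^m<\frac19 .$$
The same bound holds for the $T_j$. A pair $S_i,T_j$ intersects with probability at most $w_1w_2/N$. So with probability at least $1/2$ there are at most $8IJw_1w_2/N$ intersecting pairs. Fix an outcome that satisfies this bound and both union conditions.

Keep the $I$ sets $S_i$ and the $J$ sets $T_j$ that occur in the fewest intersecting pairs, and renumber them. Each discarded set occurs in at least as many pairs as each retained set of its family. Hence
$$\Omega=\{(i,j):S_i\cap T_j=\emptyset\}$$
is $(8w_1w_2/N)$-incomplete, and $8w_1w_2/N\le\varepsilon$.

With algebraically independent real coefficients, define
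$$f_i(t)=\prod_{y=1}^N(t-y)\sum_{x\in S_i}\frac{\xi_{ix}}{t-x},\qquad g_j(t)=\sum_{x\in T_j}\frac{\zeta_{jx}}{t-x}.$$
By Hall's theorem, any $m\le R$ of the $S_i$ have distinct representatives. Their coefficient matrix thus has a nonzero minor of order $m$, and the corresponding $f_i$ are independent. The same holds for the $g_j$. If $S_i\cap T_j=\emptyset$, then $f_ig_j$ is a polynomial of degree at most $N-2$. Now apply Lemma 3.1. ∎

### 3.2. Sufficient conditions for one factor matrix

Proposition 3.2 settles the case of patterns with few fibers per row.

**Theorem 3.4.** *Suppose that every row of $\Omega$ contains at most $R$ observed fibers. Then $\Omega$ determines $\mathbf C$ if and only if it contains a $p\times q$ grid with $p,q\le R$ and $p+q+k\ge2R+2$. If $I,J\le R$, this is equivalent to*
$$I+J+k\ge2R+2+\nu,\tag{3.1}$$
*where $\nu$ is the largest number of missing positions of which no two share a row or a column.*

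*Proof.* On such a grid $P\times Q$ we have $k_{\mathbf A_P}=p$ and $k_{\mathbf B_Q}=q$, so Theorem 2.1 applies. Conversely, the grid in Proposition 3.2 has $q\le R$ by the assumption on the rows.

A product $P\times Q$ is a grid exactly when the rows outside $P$ and the columns outside $Q$ cover all missing positions. By König's theorem, the maximum of $p+q$ is therefore $I+J-\nu$. If $I,J\le R$ and (3.1) holds, this maximum is at least $R+2$, so both sides of an optimal grid are nonempty. ∎

For large tensors we cannot count on finding a grid. The next lemma replaces it and is the main step of the paper. Its proof combines two operations.

1. If the horizontal or lateral slices have large rank on average, we restrict to the zero fibers of one slice. This lowers a dimension that can drop by at most $s$ in total.
2. If both kinds of slices have small rank, a few random slices span most fibers, and we factor out their span.

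The first operation is in the spirit of the arguments for disjoint sets in [1, 3].

**Lemma 3.5.** *Let $\beta:U\times V\to\mathbb C^K$ be bilinear, with $\dim U,\dim V\le R+s$. Let $(\mathbf u_i)_{i\in P_0}$ and $(\mathbf v_j)_{j\in Q_0}$ be finite families in $U$ and $V$, in each of which any $R$ members are linearly independent. Put $\mathbf d_{ij}=\beta(\mathbf u_i,\mathbf v_j)$. Suppose that $h_0>0$, that $\ell_1,\ell_2\ge4h_0$, that*
$$|P_0|\ge\tfrac43Re^{4\ell_1},\qquad|Q_0|\ge\tfrac43Re^{4\ell_2},$$
*and that $\mathbf d_{ij}=\mathbf 0$ for at least a fraction $e^{-h_0}$ of $P_0\times Q_0$. Then there are $P\subseteq P_0$, $Q\subseteq Q_0$ and a subspace $W$ containing all $\mathbf d_{ij}$ with $(i,j)\in P\times Q$, such that*
$$|P|\ge e^{-3\ell_1}|P_0|,\qquad|Q|\ge e^{-3\ell_2}|Q_0|,\qquad\dim W\le\frac{180\,h_0(1+3h_0)\,s^2}{\ell_1\ell_2}.\tag{3.2}$$

*Proof.* Consider triples $(P,Q,W)$ in which $P\subseteq P_0$ and $Q\subseteq Q_0$ have at least $R$ elements and $W\subseteq\mathbb C^K$ is a subspace. Let $z(P,Q,W)$ be the fraction of pairs in $P\times Q$ with $\mathbf d_{ij}\in W$. Put
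$$x(P)=\dim\operatorname{span}\{\mathbf u_i\}_{i\in P}-R,\qquad y(Q)=\dim\operatorname{span}\{\mathbf v_j\}_{j\in Q}-R.$$
Both numbers lie in $[0,s]$. With $\kappa=\ell_1\ell_2/(60s^2(1+3h_0))$, define the cost
$$\Gamma=\frac1{\ell_1}\ln\frac{|P_0|}{|P|}+\frac1{\ell_2}\ln\frac{|Q_0|}{|Q|}+\frac{x(P)+y(Q)}s+\frac{-\ln z(P,Q,W)+\kappa\dim W}{h_0},$$
which is infinite if $z(P,Q,W)=0$.

The cost takes finitely many values, so it has a minimizer $(P,Q,W)$. Write $z=z(P,Q,W)$ and $h=-\ln z$. All terms of $\Gamma$ are nonnegative, and $\Gamma(P_0,Q_0,\{\mathbf 0\})\le3$. This gives (3.2), together with
$$h\le3h_0,\qquad z|P|\ge\tfrac43R,\qquad z|Q|\ge\tfrac43R.\tag{3.3}$$
It remains to prove that $h=0$.

Let $z_{\bullet j}$ be the fraction of $i\in P$ with $\mathbf d_{ij}\in W$, and let $\rho_{\bullet j}$ be the dimension of the span of $\{\mathbf d_{ij}\}_{i\in P}$ modulo $W$. Define $z_{i\bullet}$ and $\rho_{i\bullet}$ in the same way for the rows.

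*Step 1: all $z_{\bullet j}$ and $z_{i\bullet}$ are at least $\frac34z$.* Since $q=|Q|>R$, we may delete $j$ from $Q$. This does not increase $y(Q)$, and it changes $z$ to
$$z'=z+\frac{z-z_{\bullet j}}{q-1}.$$
Minimality and $h_0/\ell_2\le1/4$ give
$$\frac{z'}z\le\Big(\frac q{q-1}\Big)^{h_0/\ell_2}\le1+\frac1{4(q-1)} .$$
Hence $z_{\bullet j}\ge\frac34z$. The argument for rows is the same.

*Step 2: the slices have small average rank.* Let $P_j=\{i\in P:\mathbf d_{ij}\in W\}$. By Step 1 and (3.3), $|P_j|\ge R$. The linear map $\mathbf u\mapsto\beta(\mathbf u,\mathbf v_j)\bmod W$ has rank $\rho_{\bullet j}$ on $\operatorname{span}\{\mathbf u_i\}_{i\in P}$, and it annihilates $\mathbf u_i$ for $i\in P_j$. So $x(P_j)\le x(P)-\rho_{\bullet j}$. Comparing the minimizer with $(P_j,Q,W)$ yields
$$\frac{\rho_{\bullet j}}s\le-\frac{\ln z_{\bullet j}}{\ell_1}+\frac{\ln z-\ln z(P_j,Q,W)}{h_0}.\tag{3.4}$$

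Choose $(i,j)$ uniformly among the pairs of $P\times Q$ with $\mathbf d_{ij}\in W$. Column $j$ then has probability $z_{\bullet j}/(z|Q|)$. Convexity of $t\ln t$ gives $\mathbb E\ln z_{\bullet j}\ge\ln z$, and likewise $\mathbb E\ln z_{i\bullet}\ge\ln z$.

Given $j$, the index $i$ is uniform on $P_j$, so $z(P_j,Q,W)=\mathbb E[z_{i\bullet}\mid j]$. By concavity of the logarithm,
$$\mathbb E\ln z(P_j,Q,W)\ge\mathbb E\ln z_{i\bullet}\ge\ln z.$$
Taking expectations in (3.4), we get $\mathbb E\rho_{\bullet j}\le sh/\ell_1$. By Step 1, each column has probability at least $3/(4|Q|)$. Therefore, and by symmetry,
$$\frac1{|Q|}\sum_{j\in Q}\rho_{\bullet j}\le\rho_1:=\frac{4sh}{3\ell_1},\qquad\frac1{|P|}\sum_{i\in P}\rho_{i\bullet}\le\rho_2:=\frac{4sh}{3\ell_2}.\tag{3.5}$$

*Step 3: enlarging $W$.* Suppose that $h>0$. Put $m=\min\{h,1\}$ and $\tau=\lfloor8\rho_2/m\rfloor$. Draw $j_1,j_2,\dots$ independently and uniformly from $Q$, and set
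$$W'=W+\operatorname{span}\{\mathbf d_{ij_l}:i\in P,\ 1\le l\le\tau\}.$$
Write $\Delta=\dim W'-\dim W$ and $z'=z(P,Q,W')$. By (3.5), $\mathbb E\Delta\le\tau\rho_1\le8\rho_1\rho_2/m$.

Fix $i\in P$, and let $\pi_l$ be the probability that
$$\mathbf d_{ij_{l+1}}\notin W+\operatorname{span}\{\mathbf d_{ij_1},\dots,\mathbf d_{ij_l}\}.$$
The sequence $\pi_l$ is nonincreasing. The sum $\pi_0+\dots+\pi_\tau$ is the expected dimension, modulo $W$, of the span of $\tau+1$ fibers in row $i$, so it is at most $\rho_{i\bullet}$. Thus $\pi_\tau\le\rho_{i\bullet}/(\tau+1)$. Averaging over $i$ gives
$$\mathbb E(1-z')\le\frac{\rho_2}{\tau+1}<\frac m8.$$

By Markov's inequality, some outcome has both $1-z'<m/4$ and $\Delta\le16\rho_1\rho_2/m$. For this outcome, using $h/m\le1+3h_0$,
$$-\ln z'\le\frac{1-z'}{z'}\le\frac h3,\qquad\kappa\Delta\le\kappa\,\frac{256\,s^2h^2}{9\,m\,\ell_1\ell_2}\le\frac h2 .$$
So $(P,Q,W')$ has smaller cost than $(P,Q,W)$. This contradiction shows that $h=0$. ∎

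The next lemma reduces uniqueness to the equality of two column spaces on a set of slightly more than $R$ rows.

**Lemma 3.6.** *Let $I,J\ge2R$. Suppose that every column of $\Omega$ contains at least $\delta I$ observed fibers, where $\delta^4I\ge R$. Consider an admissible triple and a competitor, and suppose that some $Q_1\subseteq[J]$ satisfies*
$$\delta|Q_1|\ge\tfrac43R,\qquad\operatorname{range}(\widehat{\mathbf B}_{Q_1})=\operatorname{range}(\mathbf B_{Q_1}).\tag{3.6}$$
*Then $\widehat{\mathbf C}$ equals $\mathbf C$ up to permutation and scaling. If moreover $\delta=1-\varepsilon$ with $\varepsilon\le1/10$ and $\Omega$ is $\varepsilon$-incomplete, then the two triples have the same rank-1 terms.*

*Proof.* Let $P_1$ be the set of rows with at least $R$ observed fibers in $Q_1$, and put $f=|P_1|/I$. Counting the observed fibers in $[I]\times Q_1$ gives $\delta\le f+\frac34\delta(1-f)$. Hence
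$$f\ge\frac{\delta}{4-3\delta}\ge\delta^4,$$
because $4\delta^3-3\delta^4\le1$ on $[0,1]$. In particular $|P_1|\ge R$.

By (3.6), for each $i$ there is a matrix $\mathbf Z_i$ with
$$\mathbf B_{Q_1}D_i(\mathbf A)\mathbf C^T-\widehat{\mathbf B}_{Q_1}D_i(\widehat{\mathbf A})\widehat{\mathbf C}^T=\mathbf B_{Q_1}\mathbf Z_i .$$
For $i\in P_1$ the left side has at least $R$ zero rows. Any $R$ rows of $\mathbf B$ are independent, so $\mathbf Z_i=\mathbf 0$. The two tensors therefore agree on all of $P_1\times Q_1$, including the missing positions. By Theorem 2.1, after permutation and scaling,
$$\widehat{\mathbf C}=\mathbf C,\qquad\widehat{\mathbf A}_{P_1}=\mathbf A_{P_1},\qquad\widehat{\mathbf B}_{Q_1}=\mathbf B_{Q_1}.$$

Under the additional assumption, each column $j$ is observed on a set $S\subseteq P_1$ with
$$|S|\ge(\delta^4-\varepsilon)I\ge(1-5\varepsilon)I\ge R.$$
We have $\mathbf A_SD_j(\mathbf B-\widehat{\mathbf B})\mathbf C^T=\mathbf 0$, where $\mathbf A_S$ has full column rank and $\mathbf C$ has no zero column. Thus $\widehat{\mathbf B}=\mathbf B$. Each row of $\Omega$ contains at least $R$ observed fibers, so the same argument gives $\widehat{\mathbf A}=\mathbf A$. ∎

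We can now give a condition for the uniqueness of $\mathbf C$ that involves only the number of observed fibers per column.

**Proposition 3.7.** *Let $I,J\ge2R$, and let $\eta>0$ satisfy*
$$\eta\le\frac{\min\{L_I,L_J\}}{128},\qquad\eta(1+\eta)\le10^{-6}\,\frac{kL_IL_J}{s^2}.\tag{3.7}$$
*Then every pattern with at least $e^{-\eta}I$ observed fibers in each column determines $\mathbf C$.*

*Proof.* Put $\delta=e^{-\eta}$, and take an admissible triple and a competitor. Let $\mathbf u_i,\mathbf v_j\in\mathbb C^{2R}$ be the transposed rows of $[\mathbf A,\widehat{\mathbf A}]$ and $[\mathbf B,\widehat{\mathbf B}]$. In each family any $R$ members are independent. With
$$\beta(\mathbf u,\mathbf v)=[\mathbf C,-\widehat{\mathbf C}](\mathbf u*\mathbf v),$$
the vector $\mathbf d_{ij}=\beta(\mathbf u_i,\mathbf v_j)$ is the difference of the two fibers at $(i,j)$. It vanishes on $\Omega$.

*Step 1: reduction to dimension $R+s$.* Let $\mathbf M$ be the $0/1$ indicator matrix of $\Omega$. The number of quadruples $(i,i',j,j')$ with $\{i,i'\}\times\{j,j'\}\subseteq\Omega$ is
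$$\operatorname{tr}\big((\mathbf M\mathbf M^T)^2\big)\ge\|\mathbf M\|_2^4\ge\big(|\Omega|/\sqrt{IJ}\big)^4\ge\delta^4I^2J^2 .$$
Hence for some $i_0,j_0$ the sets $P_0=\{i:(i,j_0)\in\Omega\}$ and $Q_0=\{j:(i_0,j)\in\Omega\}$ satisfy $|\Omega\cap(P_0\times Q_0)|\ge\delta^4IJ$. So $|P_0|\ge\delta^4I$, $|Q_0|\ge\delta^4J$, and $\mathbf d_{ij}$ vanishes on at least a fraction $\delta^4$ of $P_0\times Q_0$.

For $i\in P_0$, the vector $\mathbf u_i$ lies in $U=\ker\beta(\cdot,\mathbf v_{j_0})$. The matrix of this map contains the block $\mathbf CD_{j_0}(\mathbf B)$, whose rank is at least $k$. Thus $\dim U\le2R-k<R+s$. In the same way, the $\mathbf v_j$ with $j\in Q_0$ lie in $V=\ker\beta(\mathbf u_{i_0},\cdot)$, and $\dim V<R+s$.

*Step 2: application of Lemma 3.5.* Take $h_0=4\eta$, $\ell_1=L_I/8$ and $\ell_2=L_J/8$. By (3.7), $\ell_1,\ell_2\ge4h_0$. Moreover,
$$|P_0|\ge Re^{8\ell_1-h_0}\ge2^{15/32}Re^{4\ell_1}\ge\tfrac43Re^{4\ell_1},$$
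and similarly for $Q_0$. The lemma gives $P$, $Q$ and $W$ such that $\mathbf d_{ij}\in W$ on $P\times Q$ and
$$|P|\ge R,\qquad|Q|\ge Re^{5\ell_2-4\eta},\qquad\dim W\le\frac{46080\,\eta(1+12\eta)s^2}{L_IL_J}<k .$$
Let $T=\{r:\mathbf c_r\in W\}$. Since $k_{\mathbf C}\ge k>\dim W$, we have $|T|<k$. In particular, the vectors $\mathbf c_r$ with $r\in T$ are independent.

*Step 3: the columns outside $T$.* Let $r\notin T$. Choose $\boldsymbol\psi\in\mathbb C^K$ such that $\boldsymbol\psi^T$ annihilates $W$ but not $\mathbf c_r$. Then
$$\mathbf B_Q\operatorname{diag}(\mathbf C^T\boldsymbol\psi)\mathbf A_P^T=\widehat{\mathbf B}_Q\operatorname{diag}(\widehat{\mathbf C}^T\boldsymbol\psi)\widehat{\mathbf A}_P^T .$$
The matrix $\mathbf A_P^T$ has a right inverse. Hence column $r$ of $\mathbf B_Q$ belongs to $\operatorname{range}(\widehat{\mathbf B}_Q)$.

*Step 4: the columns in $T$.* By averaging, some row $i_1\in[I]$ is observed on a set $Q_1\subseteq Q$ with $|Q_1|\ge\delta|Q|$. Then
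$$\delta|Q_1|\ge Re^{5\ell_2-6\eta}\ge Re^{4\ell_2}\ge\tfrac43R,$$
and
$$\mathbf B_{Q_1}D_{i_1}(\mathbf A)\mathbf C^T=\widehat{\mathbf B}_{Q_1}D_{i_1}(\widehat{\mathbf A})\widehat{\mathbf C}^T .$$
Reduce the columns of this identity modulo $\operatorname{range}(\widehat{\mathbf B}_{Q_1})$. By Step 3, only the terms with $r\in T$ on the left remain. Their vectors $\mathbf c_r$ are independent and $a_{i_1r}\ne0$, so the corresponding columns of $\mathbf B_{Q_1}$ also lie in $\operatorname{range}(\widehat{\mathbf B}_{Q_1})$. As $\mathbf B_{Q_1}$ has rank $R$, the two ranges coincide.

Thus (3.6) holds. Also $\delta^4I\ge R$ by (3.7), so Lemma 3.6 completes the proof. ∎

This proof uses only the minors of $\mathbf A$ and $\mathbf B$ of orders $1$ and $R$.

### 3.3. Recovery of the overall CPD

Let $\varepsilon^*=\varepsilon^*(I,J,R,k)$ be the supremum of all $\varepsilon\in[0,1]$ such that every $\varepsilon$-incomplete pattern determines the CPD. The preceding results combine into our main theorem.

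**Theorem 3.8.** *Let $I,J\ge2R$ and $2\le k\le R$. Then*
$$10^{-7}\min\left\{1,\ \max\Big\{\frac{kL_IL_J}{s^2},\frac{L_I}s,\frac{L_J}s\Big\}\right\}\ \le\ \varepsilon^*\ \le\ \min\left\{1,\ 4000\,\frac{RL_IL_J}{s^2}\right\}.\tag{3.8}$$
*In particular, if $k\ge R/2$ or $\min\{I,J\}\le10R$, then, up to absolute constant factors,*
$$\varepsilon^*\asymp\min\left\{1,\ \frac{R\,\ln(I/R)\,\ln(J/R)}{(R-k+1)^2}\right\}.\tag{3.9}$$

*Proof.* The upper bound is Proposition 3.3. For the lower bound, let $\Omega$ be $\varepsilon$-incomplete, put $\delta=1-\varepsilon$, and take an admissible triple and a competitor. In both cases below $\varepsilon\le1/10$, so $\delta^4I\ge R$. By Lemma 3.6 it suffices to establish (3.6).

Suppose first that $0<\varepsilon\le10^{-7}\min\{1,kL_IL_J/s^2\}$. Then $\eta=-\ln\delta\le2\varepsilon$ satisfies (3.7), and the proof of Proposition 3.7 gives (3.6).

Suppose next that $\varepsilon\le\min\{1/20,\ L_J/(10s)\}$. Choose $s+1\le R$ distinct rows at random. Each column is observed in all of them with probability at least
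$$(1-2\varepsilon)^{s+1}\ge e^{-5\varepsilon s}\ge e^{-L_J/2}.$$
So there is a grid with $s+1$ rows and a column set $Q_1$ of size at least $\sqrt{RJ}\ge\sqrt2R$. Since $(s+1)+R+k=2R+2$, Theorem 2.1 applies to this grid and gives (3.6). By symmetry, $L_J$ can be replaced by $L_I$. This proves (3.8).

Finally, put $\theta=RL_IL_J/s^2$. If $k\ge R/2$, then $kL_IL_J/s^2\ge\theta/2$. Otherwise $s>R/2$, and
$$\frac{\max\{L_I,L_J\}}s\ge\frac{\theta}{2\min\{L_I,L_J\}}.$$
This gives (3.9). ∎

When $k=R$, a pattern that determines $\mathbf C$ also determines the CPD as soon as it is connected as a bipartite graph on all rows and columns. Indeed, $\mathbf C$ then yields the nonzero products $a_{ir}b_{jr}$ on $\Omega$, and their rank-1 completion is unique [15, Lemma 3.4].

### 3.4. Illustrations

**Systematically missing fibers.** In the $5\times6$ example of [15, Figure 3.1], the fibers with $i+j\le4$ are missing, so $\nu=3$. For $R=6$, Kruskal's theorem needs $k\ge3$ on the complete tensor. By (3.1), the incomplete tensor needs $k=6$.

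If only the diagonal fibers of an $n\times n\times K$ tensor are missing, then every grid has $p+q\le n$. By Proposition 3.2, $\mathbf C$ is determined only if $n+k\ge2R+2$. This inequality is also sufficient, because it provides an $(s+1)\times R$ grid.

**Uniqueness without large grids.** Take $I=J=2R$, $s=\lfloor\sqrt R\rfloor$ and $K=k$. By Theorem 3.8, there is an absolute constant $\varepsilon_0>0$ such that every $\varepsilon_0$-incomplete pattern determines the CPD. Delete each fiber independently with probability $\varepsilon_0/2$. As $R\to\infty$, the resulting pattern is $\varepsilon_0$-incomplete with probability tending to one.

The expected number of $m\times m$ grids is at most $(2R)^{2m}e^{-\varepsilon_0m^2/2}$, which tends to zero for $m=\lceil5\varepsilon_0^{-1}\ln(2R)\rceil$. A grid that satisfies Kruskal's inequality has both sides at least $s+1$, so there is none. The compound matrix conditions of [5] use minors of order $R-k+2=s+1$, and no submatrix of that order is fully observed either. The CPD is nevertheless unique for every admissible triple.

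**The row bound in Theorem 3.4.** In general this bound cannot be raised to $R+1$. Let $R=k=2$, and let $\Omega$ be the $7\times7$ incidence pattern of the Fano plane. It has three fibers per row and no $2\times2$ grid.

Let $\boldsymbol\Phi$ be the matrix with columns $\boldsymbol\varphi_r=(a_{ir}b_{jr})_{(i,j)\in\Omega}$, and define $\widehat{\boldsymbol\Phi}$ in the same way. The matrix $\boldsymbol\Phi\mathbf C^T=\widehat{\boldsymbol\Phi}\widehat{\mathbf C}^T$ has rank 2, so each $\widehat{\boldsymbol\varphi}_r$ has the form $\gamma_1\boldsymbol\varphi_1+\gamma_2\boldsymbol\varphi_2$. If $\gamma_1\gamma_2\ne0$, then the vectors
$$(\gamma_1a_{i1},\gamma_2a_{i2},-\widehat a_{ir})\qquad\text{and}\qquad(b_{j1},b_{j2},\widehat b_{jr})$$
define seven distinct points and seven distinct lines in the complex projective plane with all the Fano incidences. This is possible only in characteristic two. Hence $\widehat{\boldsymbol\Phi}$ and $\widehat{\mathbf C}$ equal $\boldsymbol\Phi$ and $\mathbf C$ up to permutation and scaling.

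The pattern is connected, so it determines the CPD. It also shows that the conditions on observed $2\times2$ minors in the report version of [15] (Proposition 3.2 and Theorem 3.5 there) are sufficient but not necessary.

## 4. Conclusion

We studied how Kruskal's guarantee degrades when fibers are missing and the first two factor matrices have no zero minors. For $I,J\le R$, the bound for the uniqueness of $\mathbf C$ loses exactly the term rank of the missing positions. For $I,J\ge2R$, the tolerated fraction for the overall CPD has the order (3.9) whenever $k\ge R/2$ or $\min\{I,J\}\le10R$. In the remaining cases with $I,J\ge2R$, the two bounds in (3.8) differ by a factor $O(\min\{R/k,L_I,L_J\})$, which we have not removed. The numerical constants have not been optimized. The proof of Proposition 3.7 does not provide an efficient algorithm, and finding one for patterns without large grids is a natural next problem.
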